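\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Second-Moment Proof for Assessment Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Gersbach, Mamageishvili and Tejada on Assessment Voting. In their model, a random sample of citizens votes sincerely on two alternatives, the tally is announced, and a Poisson number of further citizens may then vote at a cost $c$. The theorem says that if the sample is large enough, then with high probability the second round attracts no votes and the alternative with greater ex-ante support wins. The original proof estimates pivot probabilities by means of calculus and Stirling's formula. Ours computes no pivot probability: one application of the Cauchy--Schwarz inequality shows that a lead of more than $1/c^2$ votes deters all turnout. The resulting sample size is at most a constant multiple of the original one. With a lead of more than $4/c^2$ votes, the argument also covers electorates of fixed size and asymmetric equilibria.
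\end{abstract}

\onehalfspacing

\section{Introduction}

Why should a lead of a fixed number of votes keep an arbitrarily large electorate at home? In models of costly voting, a citizen turns out only if her expected effect on the decision covers her cost \citep{ledyard,palfrey}. A large enough group of citizens could overturn any given lead, so the answer must lie in the incentives of its individual members.

The question is central to \textit{Assessment Voting} (AV), a procedure analyzed by \citet{GMT}, henceforth GMT. Under AV, a randomly drawn group votes first, its tally is published, and everybody else may then vote or abstain. GMT consider two alternatives, independent private preferences, a voting cost $c$ and a Poisson electorate, and they assume that the first group, whose costs are refunded, votes sincerely. Their main theorem (Theorem~1 of their paper) states that if this group is large enough, then with high probability nobody else votes and the alternative with greater ex-ante support is chosen. The required group size does not depend on the size of the electorate.

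The first round produces a large lead by the law of large numbers, so the difficulty lies in the second round. There, GMT write the indifference conditions as infinite series and treat two classes of mixed equilibria in turn. To bound the terms of the series, they maximize a Poisson probability over its parameter, apply Stirling's formula, and pass to larger leads by induction.\footnote{The analysis of vote leads, or handicaps, is developed further by \citet{GMT21}. We have not examined the proofs of that article, and our comparisons refer to the 2017 paper. In a related model with partisan voters, \citet{GST} study the equilibrium conditions through hypergeometric and Bessel functions.}

The purpose of this paper is to replace these steps by one inequality. Suppose that an alternative trails by $d$ votes. Let $Y$ be the number of votes it receives in the second round, let $y$ be the mean of $Y$, and let $w(Y)$ be its chance of winning given $Y$. The proof consists of three observations:
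\begin{enumerate}
\item The covariance of $Y$ and $w(Y)$ is $y$ times a supporter's gain from voting. In equilibrium, it is therefore at least $cy$.
\item The variance of $Y$ is $y$.
\item The second moment of $w(Y)$ is at most $y/d$, because winning takes at least $d$ votes.
\end{enumerate}
The Cauchy--Schwarz inequality gives $cy\leq y/\sqrt{d}$, and hence $y=0$ if $d>1/c^2$. No derivative, factorial estimate or induction is needed, and pure and mixed equilibria are covered at once.

The tools we use are classical. The first observation rests on the identity behind the Stein--Chen method \citep{chen}, and combining this identity with the Cauchy--Schwarz inequality gives the Poisson variance bound of \citet{cacoullos}. In economics, the idea of limiting individual influence through a variance appears in \citet{MP}.\footnote{See also \citet{AS} for bounds on the number of pivotal players, and \citet{becker} for their derivation by a variance decomposition.} Taken alone, such an argument bounds equilibrium turnout from above. Our contribution is to combine it with the third observation, which makes $y$ cancel and rules out turnout altogether. We prove the identity where we use it, and we rely on no result of GMT.

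We proceed as follows. Section~\ref{S:model} recalls the model. Section~\ref{S:analysis} analyzes the two rounds and states the theorem. Section~\ref{S:extensions} applies the argument to two variants of the model, and Section~\ref{S:conclusion} concludes. Appendix~A contains the proofs for Section~\ref{S:analysis}, and Appendix~B those for Section~\ref{S:extensions}.

\section{Model}\label{S:model}

\subsection{Set-up}

The model is that of GMT. A society chooses between alternatives $A$ and $B$. Independently of everybody else, each citizen prefers $A$ with probability $p_A\in(1/2,1)$ and $B$ with probability $p_B=1-p_A$. Her preferred alternative, or \textit{type}, is known only to herself. She obtains utility $1$ if it is chosen and $0$ otherwise, and casting a vote costs her $c\in(0,1/2)$. We write $\Delta:=p_A-p_B>0$.

\subsection{The two voting rounds}

The first round is reserved for the \textit{Assessment Group} (AG), which consists of $N_1$ randomly drawn citizens whose voting costs are refunded. The lead of $A$ in this round, i.e., the votes for $A$ minus the votes for $B$, is then announced. In the second round, the other $N_2$ citizens decide simultaneously whether to vote. The number $N_2$ is Poisson distributed with mean $n_2>0$. The alternative with more votes in total is chosen, and a fair coin settles a tie.

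\subsection{Equilibrium concept and information}

As in GMT, it is an assumption of the model that all members of AG vote for their preferred alternative. The first-round lead $D$ is thus a sum of $N_1$ independent random variables, each equal to $+1$ with probability $p_A$ and to $-1$ with probability $p_B$.

We let $\mathcal{G}^2(d)$ denote the second-round game that follows $D=d$. In this game, a citizen of type $t\in\{A,B\}$ votes for $t$ with some probability $\alpha_t\in[0,1]$ and abstains otherwise. The numbers $X$ and $Y$ of second-round votes for $A$ and $B$ are then independent Poisson random variables with means $n_2p_A\alpha_A$ and
\[
y:=n_2p_B\alpha_B,
\]
respectively. As in every Poisson game, a second-round citizen assigns this same distribution to the votes of the \textit{other} second-round citizens \citep{myerson}.

A citizen's \textit{gain from voting} is the amount by which her vote raises the probability that her preferred alternative is chosen. The pair $(\alpha_A,\alpha_B)$ is an \textit{equilibrium} of $\mathcal{G}^2(d)$ if the gain of type $t$ is at least $c$ whenever $\alpha_t>0$ and at most $c$ whenever $\alpha_t<1$. When $(0,0)$ is an equilibrium, it is called the \textit{no-show equilibrium}. An equilibrium of AV specifies an equilibrium of $\mathcal{G}^2(d)$ for every $d$.

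\section{Analysis of Assessment Voting}\label{S:analysis}

We work backwards, beginning with the citizens who know the first-round tally.

\subsection{Second voting round}

Fix $d\geq1$ and a pair $(\alpha_A,\alpha_B)$. If $B$ receives $k\geq0$ votes in the second round, it is chosen with probability
\[
w(k):=P[X+d<k]+\tfrac12\,P[X+d=k].
\]
Since $X$ and $Y$ are independent, a $B$-supporter's gain from voting is
\begin{equation}\label{eq:gain}
g:=\E[w(Y+1)-w(Y)].
\end{equation}
Moreover, $w(k)=0$ for $k<d$ and $0\leq w(k)\leq1$ for $k\geq d$, so that
\begin{equation}\label{eq:lead}
w(k)^2\leq \frac{k}{d}\quad\text{for all }k\geq0.
\end{equation}
This bound holds however the $A$-supporters behave, and it leads to the following result:

\begin{proposition}\label{prop:noshow}
If $d>1/c^2$, then for every $n_2>0$ the no-show equilibrium is the unique equilibrium of $\mathcal{G}^2(d)$.
\end{proposition}

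Intuitively, a vote for $B$ can be worth its cost only if $B$ has a fair chance of catching up. This calls for an expected turnout of order at least $d$. The number of votes for $B$ then fluctuates by an amount of order at least $\sqrt d$, and a single vote is lost in this noise.

\subsection{First voting round}

A large Assessment Group is very likely to produce the lead that Proposition~\ref{prop:noshow} requires. This yields the main theorem of GMT.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, there is an integer $N_1^*$, depending only on $\varepsilon$, $c$ and $p_A-p_B$, with the following property. For all $N_1\geq N_1^*$, all $n_2>0$ and every equilibrium of AV, with probability at least $1-\varepsilon$,
\begin{itemize}
\item every member of AG votes for her preferred alternative,
\item nobody votes in the second round, and
\item alternative $A$ wins.
\end{itemize}
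\end{theorem}

Both here and in GMT, the first item holds by assumption. Like them, we also check in the proof that on the event of probability at least $1-\varepsilon$ in question, no member of AG would have gained by acting differently.

Chebyshev's inequality is enough for Theorem~\ref{thm:main}. If we use Hoeffding's inequality instead, as GMT do, the dependence on $\varepsilon$ becomes logarithmic.

\begin{corollary}\label{cor:size}
For $0<\varepsilon<1$, Theorem~\ref{thm:main} holds with
\[
N_1^*=\left\lceil \frac{2}{c^2\,(p_A-p_B)}+\frac{2\ln(1/\varepsilon)}{(p_A-p_B)^2}\right\rceil .
\]
\end{corollary}

This number is at most an absolute constant times the one constructed in GMT's proof. Their constant for the lead is better, however: Stirling's formula gives a threshold of about $1/(2\pi c^2)$ in place of $1/c^2$. The statement of their theorem does not involve this constant.\footnote{A remark in Appendix~A shows that our method, applied twice, gives the threshold $1+1/(4c^2)$.}

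\section{Extensions}\label{S:extensions}

Since the argument needs no formula for pivot probabilities, it carries over to settings in which such formulas are unwieldy. We give two examples, neither of which is used for Theorem~\ref{thm:main}.

First, we drop both the Poisson assumption and symmetry. Let the number of second-round citizens be fixed and commonly known, with types still independent and private. Each citizen $i$ of type $t$ votes for $t$ with her own probability $\alpha_{i,t}$, independently of the others, and abstains otherwise.

\begin{proposition}\label{prop:finite}
In the second-round game with any fixed number of citizens, if $d>1/(p_Ac)^2$, then universal abstention is the unique Bayesian Nash equilibrium, symmetric or not. In particular, $d>4/c^2$ suffices.
\end{proposition}

Second, we return to a Poisson electorate and allow any finite number of alternatives. Citizens are drawn independently from finitely many types, each of which assigns a utility in $[0,1]$ to every alternative. A citizen may abstain or, at cost $c$, vote for any one alternative, and citizens of the same type use the same mixed strategy. The alternative with the most votes in total wins, with ties broken uniformly at random.\footnote{GMT treat several alternatives in their Appendix~B, by induction on the number of alternatives.}

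\begin{proposition}\label{prop:many}
In every equilibrium of this second-round game, an alternative that trails a first-round leader by more than $1/c^2$ votes receives no further votes. If all alternatives but one trail by more than $1/c^2$ votes, then universal abstention is the unique equilibrium.
\end{proposition}

\section{Conclusion}\label{S:conclusion}

We have derived the main theorem on Assessment Voting from two variance computations. The variance of the first-round tally shows that a large sample gives $A$ a large lead. The variance of the second-round vote for $B$ shows that challenging such a lead is not worth any citizen's cost. Like the original analysis, ours takes sincere voting in the first round as given and relies on independent preferences. It would be of interest to see how far the covariance argument extends when the distribution of preferences is itself uncertain.

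\appendix
\section*{Appendix A}

This appendix contains the proofs of Proposition~\ref{prop:noshow}, Theorem~\ref{thm:main} and Corollary~\ref{cor:size}.

\begin{proof}[Proof of Proposition~\ref{prop:noshow}]
Consider an equilibrium and suppose that $y>0$, so that $g\geq c$. Since $k\,P[Y=k]=y\,P[Y=k-1]$ for all $k\geq1$, every bounded function $v$ satisfies
\begin{equation}\label{eq:shift}
y\,\E[v(Y+1)]=\E[Y\,v(Y)].
\end{equation}
Using (\ref{eq:gain}) and (\ref{eq:shift}), then the Cauchy--Schwarz inequality, and finally (\ref{eq:lead}) together with $\Var[Y]=\E[Y]=y$, we obtain
\begin{equation}\label{eq:chain}
cy\;\leq\; gy\;=\;\E\big[(Y-y)\,w(Y)\big]\;\leq\;\sqrt{\Var[Y]\cdot\E[w(Y)^2]}\;\leq\;\frac{y}{\sqrt d}.
\end{equation}
This contradicts $d>1/c^2$. Hence $y=0$, that is, $\alpha_B=0$. Then $A$ wins for certain, so an $A$-supporter gains nothing from voting, and $\alpha_A=0$. Conversely, $(0,0)$ is an equilibrium, because $d>4$ and a single vote cannot change the decision.
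\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N_1\geq N_1^*:=\lceil\max\{2/(c^2\Delta),\,4/(\varepsilon\Delta^2)\}\rceil$. We have $\E[D]=N_1\Delta$, $\Var[D]\leq N_1$ and $1/c^2\leq N_1\Delta/2$. By Chebyshev's inequality,
\[
P\left[D\leq \frac1{c^2}\right]\leq P\left[\,|D-N_1\Delta|\geq \frac{N_1\Delta}{2}\right]\leq\frac{4}{N_1\Delta^2}\leq\varepsilon .
\]
On the event $D>1/c^2$, nobody votes in the second round by Proposition~\ref{prop:noshow}, and therefore $A$ wins. As the members of AG vote sincerely, all three items hold on this event.

We add GMT's check of first-round behavior on the same event. Voting is free for members of AG, and an $A$-supporter already obtains her preferred alternative. A $B$-supporter who abstained or voted for $A$ would increase the lead, so that $A$ would still win by Proposition~\ref{prop:noshow}. Neither would gain by deviating.
\end{proof}

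\begin{proof}[Proof of Corollary~\ref{cor:size}]
By \citet[Theorem~2]{hoeffding}, a sum $D$ of $N_1$ independent random variables with values in $[-1,1]$ satisfies $P[D\leq\E[D]-s]\leq \exp(-s^2/(2N_1))$ for all $s>0$. If $N_1$ is at least the number in the corollary, then $s:=N_1\Delta-1/c^2$ is positive and
\[
\frac{s^2}{2N_1}\geq\frac{N_1\Delta^2}{2}-\frac{\Delta}{c^2}\geq\ln\frac1\varepsilon .
\]
Thus $P[D\leq1/c^2]\leq\varepsilon$, which is all that the previous proof requires.
\end{proof}

\noindent\textit{Remark.} Proposition~\ref{prop:noshow} remains true for $d>1+1/(4c^2)$. By (\ref{eq:shift}) and the Cauchy--Schwarz inequality, every function $v$ with values in $[0,1]$ satisfies
\[
y\,\E[v(Y+1)-v(Y)]=\E\big[(Y-y)\big(v(Y)-\tfrac12\big)\big]\leq\tfrac12\sqrt y .
\]
Taking $v=w$ gives $gy\leq\frac12\sqrt y$. Next, $w(k+1)-w(k)$ is non-negative and vanishes for $k<d-1$. Hence (\ref{eq:shift}) and the choice $v(k)=w(k+1)$ give
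\[
(d-1)\,g\leq\E\big[Y\big(w(Y+1)-w(Y)\big)\big]=y\,\E[w(Y+2)-w(Y+1)]\leq\tfrac12\sqrt y .
\]
If $y>0$ in equilibrium, the product of the two bounds yields $(d-1)c^2\leq(d-1)g^2\leq1/4$, a contradiction. Since $d>2$, the rest of the proof goes through as before.

\section*{Appendix B}

This appendix adapts (\ref{eq:chain}) to the two settings of Section~\ref{S:extensions}. In both, universal abstention is an equilibrium whenever one alternative leads every other by at least two votes. It remains to rule out turnout.

\subsection*{Fixed electorates and asymmetric strategies}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Fix an equilibrium. Let $W$ be the indicator of the event that $B$ is chosen, and let $Y_i$ be the indicator of the event that citizen $i$ votes for $B$. The $Y_i$ are independent, with means $q_i=p_B\alpha_{i,B}\leq p_B$. With $Y:=\sum_iY_i$ and $y:=\sum_iq_i$, we have $\Var[Y]\leq y$ and $W^2\leq Y/d$.

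Suppose that $q_i>0$. By the equilibrium condition, $i$'s vote for $B$ raises the winning probability of $B$ by at least $c$ relative to abstention. Her vote for $A$ cannot raise it. As her action is independent of those of the others, $\E[W\mid Y_i=1]-\E[W\mid Y_i=0]\geq c$, and therefore
\[
\E[(Y_i-q_i)W]=q_i(1-q_i)\big(\E[W\mid Y_i=1]-\E[W\mid Y_i=0]\big)\geq p_Ac\,q_i .
\]
If $q_i=0$, the first and last expressions both vanish. Summing over $i$ gives
\[
p_Ac\,y\leq\E[(Y-y)W]\leq\sqrt{\Var[Y]\cdot\E[W^2]}\leq\frac{y}{\sqrt d}.
\]
Since $d>1/(p_Ac)^2$, it follows that $y=0$. Then $A$ wins for certain, and no $A$-supporter votes either. The last claim holds because $p_A>1/2$.
\end{proof}

\subsection*{Three or more alternatives}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Fix an equilibrium, and let $B$ be an alternative that trails a first-round leader by $d>1/c^2$ votes. The second-round counts of the alternatives are independent Poisson random variables. Let $Y$ be the count of $B$, let $y$ be its mean, and let $w(k)$ be the probability that $B$ wins if it receives $k$ second-round votes. Again $w(k)=0$ for $k<d$, so (\ref{eq:lead}) holds.

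An additional vote for $B$ raises the winning probability of $B$ by the amount $g$ in (\ref{eq:gain}), and it raises that of no other alternative. Since utilities lie in $[0,1]$, this vote is worth at most $g$ to any citizen. If $y>0$, some type casts it with positive probability, so $g\geq c$, and (\ref{eq:chain}) contradicts $d>1/c^2$. Hence $y=0$.

If this applies to all alternatives but the leader, then the leader wins for certain, and nobody pays $c$ to vote for it.
\end{proof}

\end{document}
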